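# Competition and Present Bias in Arbitrary Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saraf, Karlin and Morgenstern showed that a small reward for finishing first makes optimal behavior an equilibrium for naive present-biased agents. Their theorem needs known biases and a *dominant* path, meaning a cheapest path that is also the unique quickest one. We remove the assumption on the graph. For agents with a common known bias, every task graph has a reward and a pure equilibrium whose cost ratio is bounded in terms of the bias, the number of agents and two structural parameters, whatever the size of the graph. Both parameters vanish exactly when there is a dominant path, and the bound is then 1. The bound is exactly optimal for all parameter values, even against arbitrary rewards and mixed, asymmetric equilibria. For private i.i.d. biases, we construct Bayes-Nash equilibria in every graph, with a weaker bound for all agents below a chosen bias. Finally, we formalize the conjecture that extra competitors barely lower the reward needed per agent. We prove it for graphs with a dominant path and show that it can fail without one.

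## 1 Introduction

People give extra weight to effort that must be spent today. They therefore make plans that they later drop, and a task can end up costing far more than it should. Kleinberg and Oren [9] describe this *present bias* with a directed acyclic graph whose paths are the ways of completing a task. A naive agent multiplies the cost of its next edge by a factor $b>1$, expects to be unbiased afterwards, and replans after every step. Its *cost ratio* is the cost it pays divided by the cost of a cheapest path.

This ratio can be exponential in the size of the graph. The standard example is the *$n$-fan*: a path $s=v_0,v_1,\dots,v_n$ of free edges, with an edge of cost $c^j$ from each $v_j$ to the target. If $1<c<b$, waiting one more step always looks better than finishing, and the agent pays $c^n$ instead of 1.

A race makes delay expensive, so it may keep an agent on track. It also rewards haste, which is harmful when the quick ways of finishing are wasteful. We determine exactly how these two effects balance in the worst case.

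### 1.1 Prior Work

The closest work is that of Saraf, Karlin and Morgenstern [11], who introduced the race that we study. Their main theorem [11, Theorem 2] concerns a graph with a dominant path $O$ and two agents of known bias $b$. It states that any reward of at least $2b\max_{e\in O}c(e)$ makes $O$ a Nash equilibrium. They note that the factor 2 becomes $m$ for $m$ agents.

For other graphs, they give an algorithm that finds the rewards supporting a prescribed path, but no bound on the cost of an equilibrium. For private biases, they compute equilibria on the $n$-fan, and observe that a reward large enough for the highest possible bias handles bounded distributions. They leave general distributions on other graphs open. They also conjecture that adding competitors does not substantially lower the reward needed per agent.

Other interventions alter the task itself. These include deleting or adding edges and placing intermediate rewards [1, 3, 4, 9, 13], and splitting edges into chunks [8]. Gravin et al. [7] study a single agent whose bias is redrawn at each step. We know of no later work that strengthens the equilibrium guarantees of [11].

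We reuse several known ideas. That one biased step raises the best remaining cost by at most a factor $b$ is standard in the study of cost ratios [9, 13]. Our choice of finishing time is a biased analogue of the condition for unbiased agents in [11, Proposition 1]. Our fixed-point argument follows the usual approach to games with a continuum of types [10, 12]. Our result on all equilibria uses a contagion argument of the kind found in [2, 5].

### 1.2 Our Model

We use the model of [11]. A task graph is a finite directed acyclic graph with source $s$, target $t$ and nonnegative edge costs. By a *path* we mean an $s$–$t$ path. A path $P$ has cost $c(P)$, and its number of edges $|P|$ is its *length*, or finishing time. We assume that the cheapest cost is positive and **scale it to 1**, so costs are cost ratios.

There are $m\ge2$ agents, who do not observe one another's progress. Those who finish first split a reward $r\ge0$ evenly. Given the other agents' strategies, let $R(\tau)$ be an agent's expected share if it finishes at time $\tau$. This function is nonnegative and nonincreasing.

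At *step $j$*, an agent has walked $j$ edges, and a *plan* is any path beginning with those edges. If a plan $P$ has edges $e_0,e_1,\dots$, its perceived cost is
$$V_j(P)=c(P)+(b-1)\,c(e_j).$$
This includes the cost already paid, which is the same for all plans. The agent chooses a plan minimizing the *net cost* $V_j(P)-R(|P|)$, and walks its next edge.

A *response* is a path that this process can produce. As in [11], a weak preference suffices at each step. A *Nash equilibrium* consists of independent distributions over paths, one for each agent, each supported on responses to the others. We say that a path $Q$ is an equilibrium if it is an equilibrium for everyone to take $Q$.

### 1.3 Summary of Results

Let $k$ be the least length of a cheapest path, and call a path *timely* if its length is at most $k$. Our bounds use two parameters.

- Let $k=\ell_0>\ell_1>\dots>\ell_\Delta$ be the lengths of the timely paths. Thus $\Delta$ counts the possible finishing times before $k$.
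- Step $j$ of a timely path is a *fork* if another timely path has the same first $j$ edges and a different next edge. Let $h$ be the largest number of forks on a timely path.

Paths longer than $k$ affect neither parameter, however much procrastination they allow. A dominant path exists exactly when there is only one timely path, that is, when $h=\Delta=0$.

Define
$$\Gamma_0=b^h,\qquad \Gamma_{q+1}=b^{h-1}\bigl(\Gamma_q+(m-1)(b\Gamma_q-1)\bigr).\tag{1}$$
For $h\ge1$ we have $b^h\Gamma_q\le\Gamma_{q+1}\le mb^h\Gamma_q$. Hence
$$b^{h(\Delta+1)}\le\Gamma_\Delta\le m^\Delta b^{h(\Delta+1)}.$$

Our main result is that, for a common known bias, **$\Gamma_\Delta$ is exactly the worst-case cost ratio of the best equilibrium under the best reward**. Theorem 1 achieves this ratio in every graph with a symmetric pure equilibrium. Its case $h=\Delta=0$ gives the main theorem of [11]. Theorem 2 shows that no smaller bound holds, even for mixed and asymmetric equilibria.

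We then make the biases private and i.i.d. Theorem 3 gives an equilibrium in every graph, with a size-independent cost bound for agents below a chosen bias. Theorem 4 gives a smaller reward when there is a dominant path. If that path is also the only cheapest path and the distribution function is concave on $[1,\infty)$, the guarantee holds in *every* equilibrium. Theorem 5 addresses the conjecture on the number of competitors.

## 2 A Single Agent with a Deadline

We begin with an agent who has no rivals but must finish by a timely length $i$. Everything in this section holds for any $b\ge1$.

Call a plan *on time* if its length is at most $i$. In a *deadline-$i$ walk*, the agent picks at each step $j$ an on-time plan $P_j$ minimizing $V_j$, and takes its next edge. For the resulting path $Q$, put
$$\sigma(Q)=(b-1)\max_{e\in Q}c(e)+c(Q)-1\ \le\ b\,c(Q)-1.$$

If $h\ge1$, let $f$ be the first step at which the timely paths do not all agree. It is the first fork of each of them. Let
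$$A_i=\min\{V_f(P):|P|\le i\}.$$
A cheapest path of length $k$ shows that $A_k\le b$.

**Lemma 1.** *Let $h\ge1$, let $Q$ be a deadline-$i$ walk, and let $X\ge b^{h-1}A_i$. Then $c(Q)\le V_f(Q)\le X$. Moreover, at every fork $j$ of $Q$, every plan $P$ satisfies*
$$V_j(P)-V_j(P_j)\ge V_f(P)-X.$$

*Proof.* Let $M_j$ be the least cost of an on-time plan at step $j$, so that $M_{|Q|}=c(Q)$. If $j$ is not a fork, all on-time plans share their next edge, and $M_{j+1}=M_j$. At any step,
$$M_{j+1}\le c(P_j)\le V_j(P_j)\le bM_j.$$

Let $\mu$ be $b-1$ times the cost of the edge that $Q$ takes at step $f$. Then $M_{f+1}\le c(P_f)=A_i-\mu$. At most $h-1$ forks follow $f$. Hence $c(Q)$, and $V_j(P_j)$ at each fork $j>f$, are at most
$$b^{h-1}(A_i-\mu)\le X-\mu.$$
In particular, $V_f(Q)=c(Q)+\mu\le X$.

A plan $P$ at a fork $j>f$ agrees with $Q$ at step $f$, so $V_j(P)\ge c(P)=V_f(P)-\mu$. Subtracting the bound on $V_j(P_j)$ gives the claim. For $j=f$, the claim follows from $V_f(P_f)=A_i\le X$. ∎

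A reward can replace the deadline if lateness loses enough and haste gains little enough.

**Lemma 2.** *Let $Q$ be a deadline-$i$ walk.*

*(a) If $h=0$, then $Q$ is the dominant path. It is a response whenever $R(i)-R(i+1)\ge\sigma(Q)$.*

*(b) Let $h\ge1$, $X\ge b^{h-1}A_i$ and $g\ge0$. Suppose that every path $P$ shorter than $i$ has $V_f(P)>X+g$. Then $|Q|=i$ and $c(Q)\le X$. Moreover, $Q$ is a response whenever*
$$R(i)-R(i+1)\ge\sigma(Q)\qquad\text{and}\qquad R(\tau)-R(i)\le g\ \text{ for all }\tau<i.$$

*Proof.* In (a), $Q$ is the only timely path. In (b), Lemma 1 gives $c(Q)\le V_f(Q)\le X$, so $Q$ cannot be shorter than $i$.

Fix a step $j$ of $Q$. Since $Q$ is itself an on-time plan and all paths cost at least 1, every plan $P$ satisfies
$$V_j(P_j)\le V_j(Q)\le1+\sigma(Q)\le V_j(P)+\sigma(Q).$$
A plan longer than $i$ earns at least $\sigma(Q)$ less than $P_j$, so its net cost is no smaller. Thus some best plan is on time. If $j$ is not a fork, that plan uses the next edge of $Q$. This proves (a), and leaves only the forks in (b).

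At a fork, Lemma 1 shows that every plan $P$ shorter than $i$ has $V_j(P)-V_j(P_j)>g\ge0$. Consequently $|P_j|=i$, and each shorter plan has larger net cost than $P_j$. Among plans of length $i$, the plan $P_j$ is best by definition. So $P_j$ is a best plan. ∎

## 3 Nash Equilibria in Arbitrary Graphs

In this section all agents have the same known bias $b>1$.

### 3.1 Constructing a Cheap Equilibrium

When everyone else finishes at time $i$, an agent loses $r/m$ by being late and gains $(m-1)r/m$ by being early. We look for a deadline at which finishing early is too expensive to be tempting. Starting from $k$, we tighten the deadline until this happens. Each failure means that the next deadline is not much more expensive than the current one.

**Theorem 1.** *Let $G$ be any task graph, with parameters $h$ and $\Delta$, and let $m\ge2$ agents have bias $b>1$. There is a path $Q$ with $c(Q)\le\Gamma_\Delta$ that is a Nash equilibrium under the reward*
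$$r=m\Bigl((b-1)\max_{e\in Q}c(e)+c(Q)-1\Bigr)\le m(b\Gamma_\Delta-1).$$
*For rational inputs, $Q$ and $r$ can be found in polynomial time.*

*Proof.* Suppose that $r=m\sigma(Q)$ and that all other agents finish at time $i$. Then $R$ equals $m\sigma(Q)$ before time $i$, equals $\sigma(Q)$ at time $i$, and is zero afterwards. If $h=0$, Lemma 2(a) completes the proof.

Let $h\ge1$. Choose the largest $q\le\Delta$ with $b^{h-1}A_{\ell_q}\le\Gamma_q$. The index 0 qualifies because $A_k\le b$. Set
$$i=\ell_q,\qquad X=\Gamma_q,\qquad g=(m-1)(bX-1).$$
If $q=\Delta$, no path is shorter than $i$. Otherwise, by the maximality of $q$ and (1), each such path has
$$V_f(P)\ge A_{\ell_{q+1}}>\Gamma_{q+1}/b^{h-1}=X+g.$$

Let $Q$ be a deadline-$i$ walk. By Lemma 2(b), $|Q|=i$ and $c(Q)\le X\le\Gamma_\Delta$. The gain from finishing early is $(m-1)\sigma(Q)\le g$. The same lemma therefore shows that $Q$ is a response when all other agents take $Q$.

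Dynamic programming over pairs of a vertex and a time computes the timely lengths, $h$, $f$, the values $A_i$ and the walk. ∎

For a dominant path $O$, Lemma 2(a) allows every reward $r\ge m(b-1)\max_{e\in O}c(e)$. This recovers [11, Theorem 2], with $b-1$ in place of $b$.

### 3.2 No Reward Can Do Better

The preceding proof considers only symmetric pure equilibria and one reward for each deadline. We now show that these restrictions lose nothing in the worst case.

**Theorem 2.** *Fix $b>1$, $m\ge2$, $h\ge1$, $\Delta\ge0$ and $\varepsilon>0$. There is a task graph with parameters $h$ and $\Delta$ such that, for every reward and every Nash equilibrium, possibly mixed or asymmetric, the agents' average expected cost is at least $\Gamma_\Delta-\varepsilon$.*

The graph has one *lane* for each timely length. Every lane ends with a choice between paying and entering a long *trap*, which looks cheap but is very expensive. A reward that keeps agents out of the trap also lures them off every lane except the quickest.

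**The construction.** Choose $\beta\in(1,b)$ and let $\gamma=(b-\beta)/2$. Define
$$\alpha_0=\beta,\qquad y_q=\beta^{h-1}\alpha_q,\qquad \alpha_{q+1}=y_q+(m-1)(\beta y_q-1).$$
All these numbers exceed 1. The $y_q$ obey (1) with $\beta$ in place of $b$, so we can fix $\beta$ with $y_\Delta\ge\Gamma_\Delta-\varepsilon$. Let $k=h+\Delta+1$. Let $N\ge\Delta$ be an integer to be chosen later, and put $T=h+N+2>k$.

Start from the following skeleton, in which every edge is free.

- For $0\le q\le\Delta$, lane $q$ is $s\to v_{q,1}\to\dots\to v_{q,h}\to w_0$.
- If $h\ge2$, then for $1\le q\le\Delta$ there is a *decoy* $v_{q-1,h-1}\to z_q\to w_0$.
- The trap is $w_0\to w_1\to\dots\to w_N$.

All routes from $s$ to a given skeleton vertex have the same number of edges. Attach to each skeleton vertex an *exit*, which is a new chain of edges leading to $t$. Its first edge carries the cost in the table, and its other edges are free. Its number of edges is chosen to give the stated finishing time.

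| Vertex | Cost of exit | Finishing time |
|---|---|---|
| $s$ | $1$ | $k$ |
| $v_{q,j}$ | $\beta^{j-1}\alpha_q$ | $k-q$ |
| $z_q$ | $\alpha_q+\gamma$ | $k-q$ |
| $w_j$ | $\beta^j$ | $T$ |

Every path uses exactly one exit. The cheapest cost is 1, and the least length of a cheapest path is $k$. The timely paths are those avoiding the trap. Their lengths are $k-\Delta,\dots,k$, and their forks are at $s$ and at the vertices $v_{q,j}$ with $j<h$. So the parameters are $h$ and $\Delta$, as required.

No response uses the exit at $s$, at $v_{q,j}$ with $j<h$, or at $w_j$ with $j<N$. In each case, one free step reaches an exit with the same finishing time and only $\beta<b$ times the cost. Every response therefore leaves the skeleton at some $v_{q,h}$ and pays $y_q$, leaves at a decoy, or leaves at $w_N$ and pays $\beta^N$.

Fix a reward $r$ and an equilibrium. Let $\delta$ be the sum, over all agents, of the probability of entering the trap. Let $Y$ be the largest exit cost outside the trap, and put $r_0=2m(h+1)bY$. Neither $Y$ nor $r_0$ depends on $N$.

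**Lemma 3.** *If $\delta>0$, then $r\le r_0$.*

*Proof.* Consider an agent who enters the trap with positive probability, and let $\ell=k-\Delta$. No path is shorter than $\ell$, so $R(\ell)\ge r/m$. Finishing at time $T$ pays only if all other agents enter the trap. It then pays $r/m$, whereas finishing at time $\ell$ would pay $r$. Hence $R(T)\le R(\ell)/m$, and
$$R(\ell)-R(T)\ge\frac r{2m}.$$

At a skeleton vertex outside the trap, any finishing time $\tau$ that is still attainable is attained by a plan of cost at most $Y$. That plan has perceived cost at most $bY$, so the chosen plan $P$ has $R(|P|)\ge R(\tau)-bY$.

Apply this with $\tau=\ell$ at $s$, and then with $\tau$ equal to the length of the previous plan. The agent enters the trap on its $(h+1)$st edge, following a plan of length $T$. Therefore $R(\ell)-R(T)\le(h+1)bY$. The two bounds give $r\le r_0$. ∎

**Lemma 4.** *If $r\delta<\gamma/m$, then every path used with positive probability either enters the trap or takes the exit at $v_{\Delta,h}$.*

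*Proof.* Write $\eta=r\delta$. We may assume that some timely path is used. Let $\tau=k-q$ be the largest length of a timely path used by any agent. Fix any agent and any path of length $\tau$ that it uses. We claim that
$$R(\tau')\le\eta\quad\text{for }\tau'>\tau,\qquad\qquad R(\tau-1)\ge m\bigl(R(\tau)-\eta\bigr).\tag{2}$$
The first bound holds because finishing after $\tau$ pays only if the other agents enter the trap. For the second, let $\pi$ be the probability that all other agents finish exactly at $\tau$. Then $R(\tau-1)\ge r\pi$ and $R(\tau)\le r\pi/m+\eta$.

By (2), every plan longer than $\tau$ has net cost at least $1-\eta>1-\gamma$.

Suppose first that the path takes the exit at $z_q$. There the agent could instead plan to exit at $w_0$, with net cost at most 1. So $R(\tau)\ge b(\alpha_q+\gamma)-1$. It follows that, at $s$, the plan to exit at $v_{q,1}$ has net cost
$$\alpha_q-R(\tau)\le1-\gamma.$$
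This is strictly better than every plan through $v_{q-1,1}$. Indeed, such a plan either is longer than $\tau$, or exits at $z_q$ and has net cost $\alpha_q+\gamma-R(\tau)$. Thus the agent never enters lane $q-1$, and cannot reach $z_q$. This is a contradiction.

The path must therefore take the exit at $v_{q,h}$. Comparing again with the exit at $w_0$ gives
$$R(\tau)\ge by_q-1.\tag{3}$$
Consider the step that leads into $v_{q,h}$. The plan to exit at $v_{q,h}$ has net cost
$$y_q-R(\tau)\le1-(b-1)y_q<1-\gamma,$$
so it is the best plan through that vertex.

Suppose that $q<\Delta$. At the same step, another free edge leads to an exit with finishing time $\tau-1$ and cost at most $\alpha_{q+1}+\gamma$. This edge goes to $z_{q+1}$ if $h\ge2$, and to $v_{q+1,1}$ if $h=1$. By (3) and $b-\beta=2\gamma$,
$$\alpha_{q+1}\le y_q+(m-1)R(\tau)-2\gamma.$$
Together with (2), this bounds the net cost of the alternative by
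$$\alpha_{q+1}+\gamma-R(\tau-1)\le y_q-R(\tau)-\gamma+m\eta<y_q-R(\tau).$$
So the agent does not move to $v_{q,h}$, another contradiction.

Hence $q=\Delta$. All timely paths in use then have length $k-\Delta$, and the argument applies to each of them. ∎

*Proof of Theorem 2.* Choose $N$ so that $\beta^N\ge y_\Delta\max\{1,m^2r_0/\gamma\}$. If $r\delta<\gamma/m$, Lemma 4 shows that every path in use costs at least $y_\Delta$. Otherwise $\delta>0$, and Lemma 3 gives $\delta\ge\gamma/(mr_0)$. The average expected cost is then at least $\beta^N\delta/m\ge y_\Delta$. ∎

The same graphs account for the size of the reward in Theorem 1. In an equilibrium that avoids the trap, everyone takes lane $\Delta$, and (3) forces $r\ge m(by_\Delta-1)$. This tends to $m(b\Gamma_\Delta-1)$ as $\beta\to b$.

We can also state the outcome in terms of $k$ alone.

**Corollary 1.** *Fix $b>1$ and $m\ge2$. Among graphs whose quickest cheapest path has $k\ge2$ edges, the supremum of the best equilibrium cost ratio under the best reward lies between $b^{\lfloor k^2/4\rfloor}$ and $m^{k-1}b^{k^2}$.*

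*Proof.* For the upper bound, use $h\le k$ and $\Delta\le k-1$ in Theorem 1. For the lower bound, take $h=\lfloor k/2\rfloor$ and $\Delta=k-1-h$ in the construction above. ∎

## 4 Adding Bias Uncertainty

Now each agent privately draws its bias, independently, from a distribution on $[1,\infty)$ with distribution function $F$. A strategy is a measurable map from biases to distributions over paths. In a *Bayes-Nash equilibrium* (BNE), each agent uses only responses, at every value of its bias.

The equilibria found in [11] for the fan use just two paths, and [11, Appendix B] shows that this form can fail in other graphs. We instead prescribe behavior only for the low biases, and obtain the rest from a fixed point.

**Lemma 5.** *Fix $r$ and $b\ge1$, and measurably assign a path $Q_x$ to each bias $x\in[1,b]$. Suppose that $Q_x$ is a response for bias $x$ whenever all other agents use a common strategy extending this assignment. Then the assignment extends to a symmetric BNE.*

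*Proof.* If $F(b)=1$, let each higher bias take its first response in a fixed ordering of the paths.

Otherwise, let $B$ be a random bias conditioned on exceeding $b$. For a distribution $\nu$ over paths, suppose that the other agents follow the assignment at biases up to $b$ and draw from $\nu$ at higher biases. Let $S(x,\nu)$ be the nonempty set of responses for bias $x$. Net costs are continuous in $(x,\nu)$. Hence, for each path $P$, the set $\{(x,\nu):P\in S(x,\nu)\}$ is closed.

Let $\Phi(\nu)$ consist of the distributions $\nu'$ such that
$$\nu'(U)\le\Pr[S(B,\nu)\cap U\ne\emptyset]\qquad\text{for every set }U\text{ of paths}.$$
Consider the finite bipartite graph joining each possible value of $S(B,\nu)$ to its members. By the max-flow min-cut theorem on this graph, $\Phi(\nu)$ is exactly the set of laws of randomized choices from $S(B,\nu)$. It is therefore nonempty and convex.

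By Fatou's lemma, the right side of each inequality is upper semicontinuous in $\nu$, so $\Phi$ has a closed graph. Kakutani's theorem states that a correspondence from a simplex to itself with nonempty convex values and a closed graph has a fixed point [6]. Take $\nu\in\Phi(\nu)$. The associated randomized choice completes the strategy, with any member chosen from response sets of probability zero. ∎

### 4.1 Bayes-Nash Equilibria in Arbitrary Graphs

**Theorem 3.** *Let $G$ be any task graph and $F$ any bias distribution. Fix $b\ge1$ with $F(b)>0$, and put*
$$\pi=F(b)^{m-1},\qquad \Lambda_q=b^h\left(\frac{mb^{h+1}}{\pi}\right)^q.$$
*For some reward $r\le mb\Lambda_\Delta/\pi$, there is a symmetric BNE in which every agent with bias at most $b$ pays at most $\Lambda_\Delta$.*

*Proof.* Let $a_i$ be the least cost of a path of length at most $i$. Choose the largest $q\le\Delta$ with $b^ha_{\ell_q}\le\Lambda_q$. The index 0 qualifies. Set
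$$i=\ell_q,\qquad X=\Lambda_q,\qquad r=\frac{m(bX-1)}\pi,\qquad g=r-(bX-1).$$
Any path shorter than $i$ costs more than $\Lambda_{q+1}/b^h=mbX/\pi\ge X+g$.

Assign to each bias $x\le b$ its deadline-$i$ walk $Q_x$, breaking ties by a fixed ordering of the paths. We apply Lemma 2 with bias $x$. When $h\ge1$, its hypotheses hold because $x^{h-1}A_i\le x^ha_i\le X$ and $V_f(P)\ge c(P)$. For every $h$ we obtain $|Q_x|=i$ and $c(Q_x)\le X$, and hence $\sigma(Q_x)\le bX-1$.

Suppose that the other agents extend this assignment. With probability at least $\pi$, they all finish at time $i$. So
$$R(i)-R(i+1)\ge\pi r/m=bX-1.$$
It follows that $R(\tau)-R(i)\le r-(bX-1)=g$ for every $\tau$. By Lemma 2, each $Q_x$ is a response, and Lemma 5 supplies the equilibrium. ∎

### 4.2 Graphs with a Dominant Path

With a dominant path $O$, we can lower the reward and, under further assumptions, control every equilibrium. For a bias $x$, define
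$$\theta(x)=\max\Bigl(\{0\}\cup\{V_j(O)-V_j(P):P\text{ first leaves }O\text{ at step }j\}\Bigr),$$
where $V_j$ is computed with bias $x$. This is the largest temptation to leave $O$, and it is implicit in the proof of [11, Theorem 2].

The function $\theta$ is a maximum of finitely many affine functions, is nonnegative, and has $\theta(1)=0$. So it is continuous, convex and nondecreasing on $[1,\infty)$. Also,
$$\theta(x)\le(x-1)\max_{e\in O}c(e).$$

**Lemma 6.** *Let $O$ be dominant, and consider an agent with bias $x$.*

*(a) Suppose that some other agent takes $O$ with probability at least $p$. If $pr/m\ge\theta(x)$, then $O$ is a response. If the inequality is strict, it is the only response.*

*(b) If $O$ is a response, then $R(k)\ge\theta(x)$.*

*Proof.* At each step of $O$, the plan $O$ is best among those using its next edge, because it is both cheapest and quickest. So $O$ is a response exactly when
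$$V_j(O)-V_j(P)\le R(k)-R(|P|)$$
for every $j$ and every $P$ that first leaves $O$ at step $j$. If all these inequalities are strict, it is the only response. Part (b) follows because $R\ge0$.

When another agent takes $O$, finishing at time $k$ pays at least $r/m$ and finishing later pays nothing. So in (a), $R(k)-R(|P|)\ge pr/m$ for all $P\ne O$. ∎

**Theorem 4.** *Let $O$ be a dominant path, and fix $b\ge1$ with $p=F(b)>0$.*

*(a) If $r\ge m\theta(b)/p$, there is a symmetric BNE in which all agents with bias at most $b$ take $O$.*

*(b) Suppose also that $O$ is the only cheapest path and that $F$ is concave on $[1,\infty)$. If $r>m\theta(b)/p$, then in every BNE, symmetric or not, all agents with bias at most $b$ take $O$.*

*Proof.* For (a), assign $O$ to all biases up to $b$, and apply Lemmas 6(a) and 5.

For (b), the concavity of $F$ and the convexity of $\theta$ give, for $x_\lambda=1+\lambda(b-1)$ and $0\le\lambda\le1$,
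$$F(x_\lambda)\ge\lambda p,\qquad \theta(x_\lambda)\le\lambda\theta(b).\tag{4}$$
Fix a BNE, and let $p_*$ be the smallest probability with which an agent takes $O$. At biases close enough to 1, the path $O$ has strictly lower perceived cost than every other plan, and it earns at least as much. Such biases take $O$, so $p_*>0$ by (4).

Suppose that $p_*<p$. Since $(p_*/p)\theta(b)<p_*r/m$, there is a $\lambda\in(p_*/p,1)$ with $\lambda\theta(b)<p_*r/m$. By (4) and Lemma 6(a), every agent takes $O$ at all biases up to $x_\lambda$. Every agent thus takes $O$ with probability at least $\lambda p>p_*$, a contradiction.

Hence $p_*\ge p$, and Lemma 6(a) makes $O$ the only response at every bias up to $b$. ∎

On the $n$-fan, $\theta(b)=b-c$ for $b\ge c$. With two agents, equality in (a) gives the equation $F(rp/2+c)=p$ of [11, Theorem 4].

Part (b) covers the uniform, exponential and equal-revenue distributions starting at 1. For example, suppose that biases are uniform on $[1,b]$ and that the dominant path is the only cheapest path. Then every reward above $m(b-1)\max_{e\in O}c(e)$ makes optimal behavior the only equilibrium outcome.

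Some assumption on $F$ is needed in (b). With two agents of known bias $b>c$, the worst path of the fan remains an equilibrium for all $r\le2(b-c)c^{n-1}$ [11, Theorem 1].

### 4.3 Changing the Number of Competitors

The conjecture of [11] on additional competitors is stated informally. We formalize it using the quantity that they analyze on the fan.

Fix a cheapest path $O$ and a probability $p\in(0,1]$ for which $b_p=\min\{x\ge1:F(x)\ge p\}$ exists. Let $\rho_m$ be the infimum of $r/m$ over the rewards admitting a BNE in which each of the $m$ agents takes $O$ with probability at least $p$.

**Theorem 5.** *If $O$ is dominant, then for every $F$ and every $m\ge2$,*
$$p\,\theta(b_p)\le\rho_m\le\theta(b_p)/p,$$
*and so $\rho_m\ge p^2\rho_2$. In contrast, there is a graph without a dominant path for which, with a known bias and $p=1$, we have $\rho_m=\rho_2/(m-1)>0$.*

*Proof.* The upper bound follows from Theorem 4(a).

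For the lower bound, fix a BNE in which each agent takes $O$ with probability at least $p$, and fix an agent. If $1\le x<b_p$, then $F(x)<p$, so the agent uses $O$ at some bias above $x$. Lemma 6(b) gives $R(k)\ge\theta(x)$. By continuity, $R(k)\ge\theta(b_p)$, which also holds trivially when $b_p=1$. Each agent's expected share is therefore at least $p\,\theta(b_p)$. The shares sum to $r$, which proves the bound.

For the last claim, let every bias equal 2, and take the following three paths.

- $O=(s,u,v,t)$ has edge costs $1,0,0$.
- $(s,u,t)$ shares its first edge with $O$ and has edge costs $1,1$.
- $(s,u',v',t)$ has edge costs $0,0,3/2$.

Suppose that all other agents take $O$, and let $g=(m-1)r/m$. After adding $r/m$ to every net cost, the three plans at $s$ have values $2$, $3-g$ and $3/2$. The two plans at $u$ have values $1$ and $3-g$. Thus $O$ is a response exactly when $3/2\le g\le2$, and $\rho_m=3/(2(m-1))$. ∎

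With a dominant path, a designer who wants each agent on it with probability $0.99$ saves less than 2% per agent by adding any number of competitors. In the counterexample, the prospect of winning the whole reward draws an agent onto the optimal path, although it never carries out the winning plan. A bounded total reward then serves any number of agents.

## 5 Conclusion

For a common known bias, a suitable reward always admits an equilibrium whose cost ratio is bounded independently of the part of the graph used only by paths longer than $k$. Recurrence (1) gives the exact worst case. A dominant path is the special case in which the timely paths offer no choice at all.

Several questions remain. We do not know the exact analogue of (1) for private biases, and our Bayesian bounds do not control the cost paid by agents above the chosen bias. Our guarantee for every equilibrium needs a dominant path, and it would be useful to know how far it extends. Finally, the factor $m-1$ in (1) arises because a sole winner collects the entire reward, so prizes for later finishers may give a smaller worst case.
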